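# Gap-free Bounds for Bandits with Martingale Noise: the Price of Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the stochastic bandit problem in which the vector of mean losses belongs to an arbitrary known subset of $[0,1]^N$ and the noise has variance at most one. We compare two standard models. In the first, each action has a fixed loss distribution. In the second, only the conditional mean is fixed, and the distribution may depend on past actions and losses. We prove that minimax regret $R$ in the first model implies minimax regret at most $(1+R)^{3/2}$ in the second, up to logarithmic factors in the horizon $T$. The exponent $3/2$ is attained by classes, depending on $T$, with polynomially many actions. Among classes with regret at most $\sqrt t$ for all $t\le T$ in the first model, the worst regret in the second is $T^{3/5}$ up to logarithmic factors. We also find the exact exponents under a moment of any order $p\in(1,2]$.

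## 1. INTRODUCTION

In a stochastic bandit problem, a forecaster repeatedly selects an action and observes a random loss whose mean depends on that action. The regret is the expected total loss in excess of that of the best action. The randomness is commonly formalized in two ways. Following Robbins (1952), each action may be given a fixed distribution. Alternatively, as in stochastic approximation, one prescribes only the conditional mean of the loss and a bound on a conditional moment. We call these the i.i.d. model and the martingale model.

In familiar cases the choice has little effect. Juditsky et al. (2008) proved a gap-free bound of order $\sqrt{NT\ln N}$ for $N$ actions and horizon $T$, assuming nonnegative losses with a bounded conditional second moment. This matches the i.i.d. lower bound of Auer et al. (2002) up to $\sqrt{\ln N}$. Under a moment of order $p\in(1,2]$, the i.i.d. rate $T^{1/p}$ of Bubeck et al. (2013) is also attained, up to logarithms, in linear bandits with martingale noise (Shao et al. (2018)). For losses in $[0,1]$ the models are equivalent whatever the structure of the problem: it suffices to replace each loss by a coin toss with that mean, as in Agrawal and Goyal (2012).

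For general classes of mean losses, Russo and Van Roy (2013) use conditional assumptions, whereas Foster et al. (2021), Hanneke and Wang (2024) and Brukhim et al. (2025) use fixed distributions. We are not aware of a general comparison of the two minimax regrets for unbounded losses.

In the present paper we show that they can differ polynomially, and we determine the largest difference up to logarithmic factors. Under finite variance, any i.i.d. strategy with regret $R\ge1$ can be converted into a martingale strategy with regret about $R^{3/2}$, and no conversion does better for all classes. The rate $\sqrt T$ can become $T^{3/5}$, but nothing worse. We also show that each model is equivalent, for every class and up to logarithms, to a game with bounded errors in place of noise. The two games differ only in whether the errors are fixed in advance.

Several tools come from other areas. The conversion uses the debiasing device of McLeish (2011) and Rhee and Glynn (2015), and randomized rounding with adaptive precision from replicable learning (Impagliazzo et al. (2022), Hopkins et al. (2024)). Its analysis is modelled on the composition and sparse vector arguments of differential privacy (Dwork and Roth (2014)), which Hassidim et al. (2020) used to protect streaming algorithms from adaptive inputs. Kaplan et al. (2021) separated adaptive from oblivious inputs in that setting. Our lower bound uses the task of guessing slightly more than half of a hidden string, with which Gavinsky et al. (2019) and Ben-David and Blais (2020) obtained an exponent $3/2$ in query complexity, and random names in the manner of Shoup (1997). Its new ingredient is a source of hints that no fixed noise can suppress but martingale noise can.

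Sections 2 and 3 contain the setting and the theorems. Section 4 describes the conversion. The proofs are in Appendix A.

## 2. STATEMENT OF THE PROBLEM

Let $X$ be a set of $N$ actions and let $\mathcal A\subset[0,1]^X$ be a known nonempty class. At time $t$ a strategy pulls an action $x_t$, drawn from a law that depends on past actions and losses, and observes a loss $\eta_t$. An *environment* specifies the law of $\eta_t$ for every value of $(x_1,\eta_1,\dots,x_{t-1},\eta_{t-1},x_t)$. Write $\mathcal F_t$ for the $\sigma$-algebra of the first $t$ actions and losses.

Fix $p>1$ and put $q=p/(p-1)$. We always assume the following.

**A1.** There is an unknown $a\in\mathcal A$ such that $\mathbb E\{\eta_t\mid\mathcal F_{t-1},x_t\}=a(x_t)$ for all $t$.

**A2.** For all $t$, $\ \mathbb E\{|\eta_t-a(x_t)|^p\mid\mathcal F_{t-1},x_t\}\le1$.

For $p=2$ these imply the basic assumptions of Juditsky et al. (2008) with $\sigma^2=2$. Two further assumptions are used only where indicated.

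**A3.** The losses are nonnegative.

**A4.** There are fixed laws $(P_x)_{x\in X}$ such that the conditional law of $\eta_t$ is $P_{x_t}$.

Put $a_{\min}=\min_xa(x)$, $g(x)=a(x)-a_{\min}$ and $\Phi_T=T^{-1}\sum_{t\le T}\eta_t$. The regret at horizon $T$ is
$$T\big(\mathbb E\Phi_T-a_{\min}\big)=\mathbb E\sum_{t=1}^Tg(x_t).\tag{1}$$
Its infimum over strategies of the supremum over environments is denoted by $R^{\rm mart}_T$ under A1–A2, and by $R^{\rm iid}_T$ under A1, A2 and A4. Clearly $R_T^{\rm iid}\le R_T^{\rm mart}\le T$. The problem is to bound $R_T^{\rm mart}$ in terms of the i.i.d. regret.

The letters $C,c,\nu$ denote positive constants depending only on $p$. The values of $C$ and $c$ may change from line to line.

## 3. RESULTS

**Theorem 1.** Let $1<p\le2$, $n\ge2$ and $1\le R\le n$. Suppose that a strategy $\mathcal U$ has regret at most $R$ at horizon $n$ in every environment satisfying A1–A4. Then, under A1–A2 alone, the strategy of Section 4 satisfies, for all $T\ge1$,
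$$\mathbb E\Phi_T-a_{\min}\le\frac{5R}{n}+C(\ln n)^\nu\,\frac{R\,(R\wedge N)^{(q-1)/2}}{T}.\tag{2}$$
For $p=2$ one can take $\nu=10$.

Taking $n=T\ge2$ gives, for every class,
$$R^{\rm mart}_T\le C(\ln T)^\nu\big(1+R_T^{\rm iid}\big)^{(q+1)/2}.\tag{3}$$
The next theorem, with $\varepsilon=1/4$, shows that this exponent cannot be reduced.

**Theorem 2.** Let $p>1$, $T\ge2$, $1\le R\le T$ and $0<\varepsilon\le1/4$. There is a class with $N\le CT^8$ actions such that
$$R^{\rm iid}_t\le\min\{\varepsilon t,\ CR\ln^3T\}\quad\text{for all }t\le T,\tag{4}$$
$$R^{\rm mart}_T\ge\tfrac18\min\{\varepsilon T,\ R^{(q+1)/2}\}.\tag{5}$$
The lower bound remains true if A3 is imposed.

**Corollary 1.** Let $1<p\le2$, $T\ge2$ and $\alpha=(q^2-1)/(q^2+1)$. Let $W_T$ be the supremum of $R_T^{\rm mart}$ over all finite action sets and all classes satisfying $R^{\rm iid}_t\le t^{1/p}$ for every $t\le T$. Then
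$$c\,T^\alpha(\ln T)^{-3}\le W_T\le C\,T^\alpha(\ln T)^\nu .$$
For finite variance, $\alpha=3/5$.

The origin of the difference is seen in the following *rounding game*. At each move the player selects an action $x$, and either waits for one time unit or requests the next approximation of $a(x)$. The $j$th request for $x$ lasts $\lceil2^{qj}\rceil$ units, after which an opponent returns any number within $2^{-j}$ of $a(x)$. Each of the first $T$ units costs the gap $g$ of the selected action.

The opponent chooses $a\in\mathcal A$ before the game. Let $G_T^{\rm fix}$ be the minimax expected cost of a randomized player when all answers are also chosen before the game. Let $G_T^{\rm ad}$ be the same quantity when answers may depend on the moves made so far.

**Theorem 3.** Let $1<p\le2$ and $T\ge2$. For every class, both ratios
$$\frac{1+R^{\rm iid}_T}{1+G^{\rm fix}_T},\qquad\frac{1+R^{\rm mart}_T}{1+G^{\rm ad}_T}$$
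lie between $c(\ln T)^{-q-1}$ and $C\ln T$. This remains true if A3 is imposed in the definition of the regrets.

*Remark 1.* Juditsky et al. (2008) treat nonnegative and signed losses separately. By Theorem 3, for $p\le2$ the sign changes $1+R_T$ by logarithmic factors only, in either model and for every class.

*Remark 2.* No finite moment restores the equivalence of the models. For $p>2$, take $R=T^{2/(q+3)}$ and $\varepsilon=c/(R\ln^3T)$ in Theorem 2. Then $R^{\rm iid}_t\le\sqrt t$ for $t\le T$, while $R^{\rm mart}_T\ge cT^{(q+1)/(q+3)}/\ln^3T$. We do not know whether this exponent is exact.

*Remark 3.* The class of Theorem 2 is built for the purpose, and its noise law reacts to past actions, as A1–A2 permit. We claim no separation for noise processes that ignore the forecaster's actions.

## 4. DEFINITION OF THE STRATEGY

The strategy feeds $\mathcal U$ with synthetic losses computed from a table of rounded estimates of the means. If the table were drawn in advance, these losses would be i.i.d. The environment can influence only those roundings that fall very close to a boundary. We will see that these influences add in squares, and that entries rounded to a common center cost almost nothing. The center is therefore kept close to $a_{\min}$.

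Set
$$J=16+\lceil2\log_2n\rceil,\qquad \pi_j=\min\{1,(16J2^{-j})^q\},$$
$$M=\lceil C_1J^qR\rceil,\qquad \ell=\lceil C_0\ln n\rceil,$$
where first $C_1$ and then $C_0$ are chosen large enough, depending only on $p$. Let $\beta$ be the largest power of $1/2$ with
$$\beta\le\big(32\,\ell^2\sqrt{M\wedge NJ}\big)^{-1}.\tag{6}$$

**Estimates.** For $0<\tau\le1$, $\mathrm{Est}(x,\tau)$ is the median of $2\ell+1$ averages, each of $\lceil32^{q-1}\tau^{-q}\rceil$ new pulls of $x$ (cf. Nemirovski and Yudin (1983)).

**Queries.** A query $(x,j)$ with center $m$ draws $\zeta$ with density $(\ell/2)e^{-\ell|\zeta|}$. For $r=1,2,\dots$ it computes
$$\hat y_r=2^j\big(\mathrm{Est}(x,2^{-j-r})-m\big).$$
It stops when $\hat y_r+\zeta$ is at distance greater than $2^{-r}$ from $\mathbb Z+\frac12$, or when $2^{-r}=\beta$. Its *answer* is the integer $\kappa$ nearest to $\hat y_r+\zeta$. It stores the table entry $v_j(x)=m+2^{-j}\kappa$.

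**Synthetic losses.** Put $c_0=0$ and $c_j=\max\{v_j(x)-3\cdot2^{-j},0\}$ for $1\le j<J$. Draw $\xi$ uniformly on $[0,1]$, let $B_j=1\{\xi\le\pi_j\}$ for $1\le j\le J$, and set
$$Y=\sum_{j=1}^{J-1}\frac{B_j}{\pi_j}(c_j-c_{j-1}).\tag{7}$$
Since $B_j$ is nonincreasing in $j$, only entries with $B_j=1$ are needed.

**Runs.** A run with center $m$ and length $t$ starts a new copy of $\mathcal U$ with an empty table. In each of $t$ simulated rounds, $\mathcal U$ proposes an action and receives a new synthetic loss (7). Needed entries that are missing are obtained by queries, and then kept until the end of the run. The run is aborted as soon as $M$ answers have been nonzero. Otherwise it is *completed*, and it outputs one of its $t$ proposals chosen uniformly.

The strategy is as follows.

1. Put $m_0=0$ and $I=\lceil\log_2n\rceil$.
2. For $i=0,\dots,I$:
   - (a) make $\ell$ runs with center $m_i$ and length $t_i=2^i\wedge n$;
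   - (b) compute $\mathrm{Est}(x,t_i^{-1/q})$ for each output $x$, and let $m_{i+1}$ be the smallest estimate, or $0$ if there is none.
3. Pull forever the output $\hat x$ of the first completed run of epoch $I$, or an arbitrary $\hat x$ if there is none.

The horizon $T$ is not used, and the class enters only through $\mathcal U$ and $R$.

## REFERENCES

S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. In *COLT*, 2012.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32:48–77, 2002.

B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 36:299–303, 1965.

S. Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. In *FOCS*, 2020.

N. Brukhim, A. Pacchiano, M. Dudík, and R. Schapire. On the hardness of bandit learning. In *COLT*, 2025.

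S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inform. Theory*, 59:7711–7717, 2013.

C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

D. Gavinsky, T. Lee, M. Santha, and S. Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. In *ICALP*, 2019.

S. Hanneke and K. Wang. A complete characterization of learnability for stochastic noisy bandits. arXiv:2410.09597, 2024.

A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, and U. Stemmer. Adversarially robust streaming algorithms via differential privacy. In *NeurIPS*, 2020.

M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye. Replicability in high dimensional statistics. In *FOCS*, 2024.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In *STOC*, 2022.

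A. Juditsky, A.V. Nazin, A.B. Tsybakov, and N. Vayatis. Gap-free bounds for stochastic multi-armed bandit. In *17th IFAC World Congress*, 2008.

H. Kaplan, Y. Mansour, K. Nissim, and U. Stemmer. Separating adaptive streaming from oblivious streaming using the bounded storage model. In *CRYPTO*, 2021.

D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.*, 17:301–315, 2011.

A.S. Nemirovski and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

C.-H. Rhee and P.W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63:1026–1043, 2015.

H. Robbins. Some aspects of the sequential design of experiments. *Bull. Amer. Math. Soc.*, 58:527–535, 1952.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NIPS*, 2013.

H. Shao, X. Yu, I. King, and M.R. Lyu. Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. In *NeurIPS*, 2018.

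V. Shoup. Lower bounds for discrete logarithms and related problems. In *EUROCRYPT*, 1997.

## Appendix A. PROOFS

We begin with two facts, valid for $1<p\le2$.

**Lemma 1.** Under A1–A2, $\mathrm{Est}(x,\tau)$ uses at most $C\ell\tau^{-q}$ pulls. Given the past, its error exceeds $\tau$ with probability at most $4^{-\ell}$.

*Proof.* Martingale differences satisfy $\mathbb E|\sum Z_i|^p\le2\sum\mathbb E|Z_i|^p$ (von Bahr and Esseen (1965)). By Markov's inequality, each average errs by more than $\tau$ with conditional probability at most $1/16$. The probability that at least $\ell+1$ averages do so is at most $2^{2\ell+1}16^{-\ell-1}\le4^{-\ell}$. □

**Lemma 2.** Suppose that $|v_j(x)-a(x)|\le2^{-j}$ for $1\le j<J$. Put $c_J=a(x)$ and
$$Y^*=Y+\frac{B_J}{\pi_J}(c_J-c_{J-1}).$$
For fixed entries, $Y^*\ge0$, $\mathbb EY^*=a(x)$ and $\|Y^*-a(x)\|_p\le1$. Moreover, $\pi_J\le2^{-16}n^{-2}$.

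*Proof.* The number $v_j(x)-3\cdot2^{-j}$ lies in $[a(x)-4\cdot2^{-j},a(x)-2\cdot2^{-j}]$. These intervals are consecutive, so $d_j=c_j-c_{j-1}$ satisfies $0\le d_j\le8\cdot2^{-j}$ for $j\le J$. Also $\sum_jd_j=a(x)$.

The variable $d_j(B_j/\pi_j-1)$ vanishes if $\pi_j=1$. Otherwise its $L^p$ norm is at most $2d_j\pi_j^{-1/q}\le1/J$. Minkowski's inequality gives the moment bound. Finally, $16J\le2^{J/2}$ and $q\ge2$ give $\pi_J\le2^{-J}$. □

### A.1 Proof of Theorem 1

We analyze the corrected strategy in which every $\mathrm{Est}(x,\tau)$ is projected onto $[a(x)-\tau,a(x)+\tau]$. At most $Cn\ell^4$ estimates are made. By Lemma 1, for large $C_0$ the two strategies coincide except with probability $1/(2n)$. Their regrets therefore differ by at most $T/(2n)$.

*Step 1: one query.* Condition on the past and put $y=2^j(a(x)-m)$. For an integer $i$, let
$$F(s)=\mathbb P(|y+\zeta-i|\le s),\qquad P_y(i)=F(1/2).$$
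A query that stops before the last stage returns the integer nearest to $y+\zeta$. At the last stage $|\hat y_r-y|\le\beta$. Hence, whatever the environment does,
$$F(\tfrac12-\beta)\le\mathbb P(\kappa=i)\le F(\tfrac12+\beta).$$

The logarithm of the density $f$ of $\zeta$ is $\ell$-Lipschitz. For $s\ge1/4$ and $\ell\ge2$, integration from either endpoint gives
$$F(s)\ge f(i-y\pm s)\,\frac{1-e^{-2s\ell}}{\ell}\ge\frac{f(i-y\pm s)}{2\ell}.$$
Thus $F'\le4\ell F$ on this range, and
$$\Big|\frac{\mathbb P(\kappa=i)}{P_y(i)}-1\Big|\le\gamma\triangleq8\ell\beta.\tag{A.1}$$

Stage $r$ is reached only if $y+\zeta$ is within $2^{2-r}$ of $\mathbb Z+\frac12$. Since $f$ is unimodal, the density of $\zeta$ modulo one is at most $1+\ell/2\le\ell$. Stage $r$ therefore has probability at most $8\ell2^{-r}$. The expected number of pulls in the query is at most
$$\sum_{r:\,2^{-r}\ge\beta}8\ell2^{-r}\cdot C\ell\,2^{q(j+r)}\le C\ell^2\,2^{qj}\beta^{1-q}.\tag{A.2}$$

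*Step 2: change of measure.* Condition on everything preceding a run. The *record* of the run is its sequence of proposals, variables $B_j$ and answers. Let $\mathbb Q$ be the law of the record when each answer is drawn from its $P_y$.

By averaging, (A.1) also holds conditionally on the preceding part of the record. All other items have the same conditional laws under $\mathbb P$ and $\mathbb Q$. Hence $Z=d\mathbb P/d\mathbb Q$ is a product of factors $1+\rho(\kappa)$, one per query, where $|\rho|\le\gamma$ and $\rho$ has mean zero under $P_y$.

Put $w=1-P_y(0)$. The zero mean implies $|\rho(0)|P_y(0)\le\gamma w$, so that $\sum_i\rho(i)^2P_y(i)\le2\gamma^2w$. Let $\lambda=8\ell^2\gamma^2$. By (6),
$$\ell\gamma\le1/4,\qquad\lambda(M\wedge NJ)\le1/2.$$
In particular, $\frac12\le(1+\rho)^\ell\le1+\ell\rho+\ell^2\rho^2$ and $1-e^{-\lambda}\ge\lambda/2$. It follows that
$$\sum_iP_y(i)(1+\rho(i))^\ell e^{-\lambda1\{i\ne0\}}\le1+2\ell^2\gamma^2w-\frac{\lambda w}{4}=1.$$

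A run has at most $nJ$ queries and at most $M\wedge NJ$ nonzero answers. Iterating the last inequality gives $\mathbb E_{\mathbb Q}Z^\ell\le e$. Thus every function $V$ of the record with values in $[0,1]$ satisfies
$$\mathbb EV\le e\,\mathbb E_{\mathbb Q}V+\mathbb E_{\mathbb Q}\big[Z1\{Z>e\}\big]\le e\,\mathbb E_{\mathbb Q}V+e^{2-\ell}.\tag{A.3}$$

*Step 3: one run.* Let $S$ be the sum of the gaps of the proposals in a run of length $t\le n$. No entry is queried twice. Under $\mathbb Q$ we may therefore draw the whole table in advance, using independent variables $\zeta_{x,j}$.

Call $x$ regular if $|\zeta_{x,j}|\le1/2$ for all $j$. Its entries then satisfy the hypothesis of Lemma 2. Give each regular action the law of $Y^*$, and each other action the constant loss $a(x)$. Given the table, this environment satisfies A1–A4.

Until it ends, the run agrees with the interaction of $\mathcal U$ with this environment, unless it proposes an irregular action or some $B_J$ equals one. The row of a newly proposed action is independent of the preceding record. Hence
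$$\mathbb E_{\mathbb Q}S\le R+n^2\big(Je^{-\ell/2}+\pi_J\big)\le1.01R.$$
Applying (A.3) to $S/n$ gives, for every center,
$$\mathbb ES\le3R,\qquad\mathbb E\big[g(\text{output})\,1\{\text{completed}\}\big]\le3R/t.\tag{A.4}$$

A proposal $x$ triggers the query $(x,j)$ with conditional probability at most $\pi_j$, and $\pi_j2^{qj}\le(16J)^q$. By (A.2) and (A.4), the regret of the actual pulls of the run is at most
$$C\ell^2J^{q+1}\beta^{1-q}R.\tag{A.5}$$

Call the center *good* for length $t$ if $|m-a_{\min}|\le7(R/t)^{1/q}$. We claim that in this case
$$\mathbb P(\text{the run is aborted})\le1/4.\tag{A.6}$$
Consider a proposal $x$ and put $\delta=|a(x)-m|$. If $2^j\delta\le1/4$, the answer at level $j$ is nonzero with $\mathbb Q$-probability at most $e^{-\ell/4}$. The sum of $\pi_j$ over the other levels is at most $2(64J\delta)^q$. Also,
$$\delta^q\le2^{q-1}\big(g(x)+|m-a_{\min}|^q\big).$$
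The expected number of nonzero answers under $\mathbb Q$ is therefore at most
$$nJe^{-\ell/4}+CJ^q\big(\mathbb E_{\mathbb Q}S+t|m-a_{\min}|^q\big)\le CJ^qR.$$
For large $C_1$, Markov's inequality gives $\mathbb Q(\text{aborted})\le1/20$. Now (A.3) implies (A.6).

*Step 4: the epochs.* The center $m_0$ is good for $t_0=1$. Suppose that $m_i$ is good for $t_i$. By (A.4) and (A.6), each run of epoch $i$ outputs an action of gap at most $12R/t_i$ with conditional probability at least $1/2$. If some run does so, then
$$|m_{i+1}-a_{\min}|\le\min\{1,12R/t_i\}+t_i^{-1/q}\le7(R/t_{i+1})^{1/q},$$
because $q\ge2$ and $t_{i+1}\le2t_i$. Thus $m_I$ is good except with probability $I2^{-\ell}$.

Summing over the index of the first completed run of epoch $I$, we obtain
$$\mathbb Eg(\hat x)\le\frac{3R}{n}\sum_{s\ge0}4^{-s}+4^{-\ell}+I2^{-\ell}\le\frac{4R}n+\frac1{2n}.$$

There are $(I+1)\ell$ runs. Each costs at most (A.5), and estimating its output costs at most $C\ell R$ by (A.4). We have $I,J\le C\ell$ and $\beta^{-1}\le C\ell^{2+q/2}\sqrt{R\wedge N}$. Hence the regret of all epochs together is at most
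$$C\ell^\nu R(R\wedge N)^{(q-1)/2},\qquad\nu=q+5+(q-1)(2+q/2).$$
Gaps are nonnegative, so this bound also applies if the horizon interrupts the epochs. Adding $T\,\mathbb Eg(\hat x)$ and $T/(2n)$ proves (2). □

### A.2 Proof of Theorem 2

Put
$$D=\lceil\sqrt R\,\rceil,\qquad\Delta=\frac1{2D},\qquad k=\lceil128D^2\ln(10T)\rceil,$$
$$H=20T^2,\qquad K=40T(k+1)^2H.$$

*The class.* A *register* is a set of $\lceil\log_2(K+1)\rceil$ actions whose means, each $1/2$ or $1$, encode an integer in $\{0,\dots,K\}$. A *tag* is an element $h$ of $\{1,\dots,H\}$. There are $k$ groups, each containing the following objects.

- *Probes* $(i,h)$, where $0\le i\le D$. They are named by an unknown bijection onto $\{1,\dots,(D+1)H\}$. Each probe name is an action, with mean $\frac12+i\Delta$.
- *Tickets* $(i,h,\theta)$, where $0\le i<D$ and $\theta\in\{0,1\}$. They are named by an unknown bijection onto $\{1,\dots,2DH\}$. Each ticket name has a register containing the name of the probe $(i+\theta,h)$.

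Write $\theta_b(w)$ for the bit of the ticket named $w$ in group $b$. To find an optimal action, the forecaster will have to guess one such bit in each group with a success rate slightly above one half.

The score is kept by *states* $(b,s,h)$, where $0\le s\le b\le k$. They are named by an unknown injection into $\{1,\dots,K\}$, with $(0,0,1)$ named $1$. For each $z\in\{1,\dots,K\}$ there are the following actions.

- A *step register* $(z,w,u)$ for every ticket name $w$ and bit $u$. If $z$ names $(b-1,s,h)$ with $b\le k$, it contains the name of
$$\big(b,\ s+1\{u=\theta_b(w)\},\ h'\big),$$
where $h'=h'(z,w,u)$ is an unknown tag. Otherwise it contains $0$.
- An *exit*. It is *winning*, with mean $\frac14-\varepsilon$, if $z$ names a state $(k,s,h)$ with $s\ge k/2+k/(8D)$. Otherwise its mean is $\frac14$.

The class consists of the mean vectors given by all choices of the namings and of the tags $h'$. We have $N\le CKDH\ln K\le CT^8$. Winning exits are optimal, other exits have gap $\varepsilon$, and all remaining actions have gap at least $1/4$.

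*Proof of (4).* Pulling exit $1$ gives regret $\varepsilon t$. For the other bound, suppose first that registers are read without error.

In each group $b$, choose a ticket name $w_b$ uniformly and read its register. Average a constant number of pulls of the indicated probe, enough for the error to be below $1/4$ with probability at least $3/4$. Set $u_b=1$ if the average exceeds $3/4$, and $u_b=0$ otherwise.

Under A4, the probability of $u_b=1$ depends on the probe but not on the ticket that led to it. Let $\phi(i)$ be its average over the probes $(i,h)$ of the group. Then $\phi(0)\le1/4$ and $\phi(D)\ge3/4$, and the following sum telescopes:
$$\mathbb P\big(u_b=\theta_b(w_b)\big)=\frac1{2D}\sum_{i=0}^{D-1}\big(\phi(i+1)+1-\phi(i)\big)\ge\frac12+\frac1{4D}.\tag{A.7}$$

These events are independent across groups. Starting from name $1$, follow the step registers for $(w_1,u_1),\dots,(w_k,u_k)$, and then keep pulling the exit reached. By Hoeffding's inequality, it fails to be winning with probability at most $e^{-k/(32D^2)}\le1/T$.

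This procedure reads $2k$ registers of $O(\ln T)$ digits each. Apply Lemma 1 with $\tau=1/8$, $\ell$ of order $\ln T$, and $p\wedge2$ in place of $p$. With $O(\ln T)$ pulls per digit, all readings are correct except with probability $1/T$. The regret at any horizon $t\le T$ is thus at most $Ck\ln^2T+2\le CR\ln^3T$.

*Proof of (5).* Put $\pi=D^{-q}$. Every loss equals its mean, with one exception. Once any action in the register of a ticket $(i,h,1)$ has been pulled, the probe $(i+1,h)$ of that group yields
$$\tfrac12+i\Delta+B\Delta/\pi,$$
with a new Bernoulli variable $B$ of mean $\pi$ at each pull. Its mean is unchanged, and $\|\Delta(B/\pi-1)\|_p\le2\Delta\pi^{-1/q}=1$. So A1–A3 hold.

Draw all namings and all tags $h'$ uniformly and independently. We help the forecaster by showing the whole content of a register whenever one of its actions is pulled. State name $1$ counts as shown, at depth $0$. We compare this experiment with the following ideal one.

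1. Each ticket name carries an independent uniform pair $(i,\theta)$. When first read, its register shows a uniform name among the probe names of the group not yet shown or pulled. That probe yields $\frac12+i\Delta+\theta B\Delta/\pi$.
2. A probe pulled before being shown receives a uniform level in $\{0,\dots,D\}$ and always yields the corresponding mean.
3. When first read, a step register of a shown name of depth $b<k$ shows a uniform state name not yet shown or used. This name has depth $b+1$. All other step registers show $0$.
4. Every exit yields $1/4$.

In the ideal experiment the shown state names form a tree. A shown name of depth $k$ therefore determines a unique sequence $(w_b,u_b)_{b\le k}$. Call its exit winning if at least $k/2+k/(8D)$ of these guesses are correct.

To couple the experiments, expose the real random choices only when they are needed. The triple behind a ticket name is exposed when its register is read, or when it is used in a step from a shown state name. The name of its probe is exposed when its register is read. Declare a failure in any of three cases:

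- a newly exposed ticket, or a probe pulled before being shown, has a tag already exposed in its group;
- a new step draws a state tag that has already occurred;
- a name used before being shown turns out to name a state.

Each round exposes at most one object of each of these three kinds. Before a failure, the respective conditional probabilities per round are at most $T/H$, $T/H$ and $(k+1)^2H/(K-T-1)$. Each is at most $1/(20T)$.

Given that its tag is new, the pair $(i,\theta)$ of a ticket is uniform, and so is the level of an unshown probe. Newly shown names are uniform among the unexposed ones. Hence, except with probability $3/20$, the experiments can be made to agree up to and including the selection of the first winning exit.

Let $L=\lfloor D^{q+1}\rfloor$. Let $E$ be the event that a winning exit is selected by time $T$, after at most $L$ probe pulls. To bound its probability, stop the ideal experiment at time $T$ or just before probe pull number $L+1$.

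Call a ticket *disclosed* if $B=1$ at some pull of its probe. The expected number of disclosed tickets is at most $L\pi\le D$. Their number exceeds $k/(8D)$ with probability at most $8D^2/k\le1/16$.

The observations do not involve the undisclosed bits. Given all actions and observations, the variables $B$ and the disclosed bits, the undisclosed bits are therefore independent and fair. Suppose that at most $k/(8D)$ tickets are disclosed. Then the score of each selected exit of depth $k$ has conditional mean at most $k/2+k/(16D)$. Its $k$ tickets belong to different groups, so by Hoeffding's inequality it is winning with conditional probability at most
$$e^{-k/(128D^2)}\le\frac1{10T}.$$
At most $T$ exits are selected. In the real experiment we conclude that
$$\mathbb P(E)\le\frac3{20}+\frac1{16}+\frac1{10}<\frac12.$$

Outside $E$, either no winning exit is selected, or more than $L$ probe pulls are made. The sum of the gaps is then at least $\min\{\varepsilon T,D^{q+1}/4\}$. Thus, for every strategy, the regret averaged over the random choices is at least the right side of (5). Some choice attains this average. □

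### A.3 Proof of Corollary 1

For the upper bound, apply Theorem 1 with $n=\lceil T^{2q/(q^2+1)}\rceil\le T$ and $R=n\wedge2n^{1/p}$. Both $RT/n$ and $R^{(q+1)/2}$ are at most $CT^\alpha$.

For the lower bound, take $R=T^{2(q-1)/(q^2+1)}$ in Theorem 2. Let $A=\max\{1,CR\ln^3T\}$, with $C$ as in (4), and choose $\varepsilon=A^{1-p}/4$. For $t\le T$,
$$R_t^{\rm iid}\le\min\{\varepsilon t,A\}\le(\varepsilon t)^{1/p}A^{1/q}\le t^{1/p}.$$
Since $R^{(q+1)/2}=TR^{1-p}=T^\alpha$, the claim follows from (5). □

### A.4 Proof of Theorem 3

Use $J$, $\pi_j$ and $\ell$ from Section 4 with $n=T$.

*From the game to the bandit.* Given a player, replace a wait by one pull and the $j$th request for $x$ by $\mathrm{Est}(x,2^{-j})$. Each unit of game time then corresponds to between $1$ and $C\ell$ pulls of the same action. By Lemma 1, projecting the estimates as in A.1 changes the regret by at most $T^24^{-\ell}\le1$.

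The projected estimates are valid answers of a randomized adaptive opponent. Under A4 they can all be drawn before the game, from separate samples. Hence
$$R^{\rm mart}_T\le C\ell\,G_T^{\rm ad}+1,\qquad R^{\rm iid}_T\le C\ell\,G_T^{\rm fix}+1.$$

*From the bandit to the game.* Given a bandit strategy, simulate $T$ of its rounds. When it proposes $x$, wait one unit on $x$ and draw $\xi$. Request, in order, the missing approximations $v_j(x)$ with $j<J$ and $B_j=1$, and return (7). A round lasts at least one unit, and its conditional expected duration is at most
$$1+\sum_{j<J}\pi_j\lceil2^{qj}\rceil\le CJ^{q+1}.$$
Replacing $Y$ by $Y^*$ changes the expected cost of the first $T$ units by at most $T^2\pi_J\le1$.

Against fixed answers, the losses $Y^*$ satisfy A1–A4 by Lemma 2. An adaptive opponent may be taken deterministic. The answers it would give to successive requests for $x$ in the current round are then determined before $\xi$ is drawn. So Lemma 2 applies conditionally on the past of the game, and A1–A3 remain true after conditioning on the simulated history alone.

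Consequently,
$$G_T^{\rm fix}\le CJ^{q+1}R_T^{\rm iid}+1,\qquad G_T^{\rm ad}\le CJ^{q+1}R_T^{\rm mart}+1,$$
even when A3 is imposed in the definition of the regrets. Since $\ell,J\le C\ln T$, the theorem follows. □
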